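\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\mon}{\mathfrak{m}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{\bf On which Gibbs-type samplers converge\\ at the same rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A three-step block Gibbs sampler and its invalid ``out-of-order''
  version are known to share a geometric convergence rate, whatever
  the target.  Coincidences of this kind are classified here.  A
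  combinatorial object, the core, is attached to every finite list of
  conditional draws, valid or not.  It is shown that two lists with
  matching cores converge at the same rate, geometric or otherwise.
  Conversely, two lists that have the same geometric rate for every
  finite target must have matching cores, provided that both cores are
  primitive.  This proviso cannot be dropped, but it holds for all
  deterministic-scan block and partially collapsed Gibbs samplers, and
  for all reorderings of a block Gibbs sampler.  In particular, of the
  $d!$ orderings of the $d$ steps of a block Gibbs sampler, exactly
  $d$ retain its rate for every target when there are two blocks, and
  exactly $2d$ do so when there are more.
\end{abstract}

\noindent\textit{Key words and phrases.}  Geometric convergence rate,
Markov chain Monte Carlo, Markov equivalence, partially collapsed
Gibbs sampler, scan order.

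\section{Introduction}
\label{sec:intro}

Suppose that a probability distribution $\Pi$ on $\X_1 \times \dots
\times \X_d$ is to be explored by repeated conditional draws.  For a
coordinate $i$ and a set $B$ of other coordinates, let $(i|B)$ stand
for the step that replaces $x_i$ by a draw from
$\Pi_{i|B}(\cdot|x_B)$.  The set $B$ need not contain all of the other
coordinates.  A \textit{sweep} is a finite list $S =
(i_1|B_1),\dots,(i_m|B_m)$ in which every coordinate that is
conditioned on is also drawn at least once.  It defines a Markov
chain, $\Gamma_S$, whose state $x$ is the vector of those coordinates
that are drawn.

\bigskip\hrule\medskip
\noindent One iteration of $\Gamma_S$:
\begin{enumerate}
\item For $j=1,\dots,m$ in turn, replace $x_{i_j}$ by a draw from
  $\Pi_{i_j|B_j}(\cdot|x_{B_j})$.
\item Return $x$ as the new state.
\end{enumerate}
\hrule\bigskip

A joint draw of several coordinates can be written as a succession of
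such steps.  Sweeps therefore include the deterministic-scan Gibbs
sampler, its blocked and collapsed versions, and the partially
collapsed samplers of \citet{vandyk:park:2008}.  They also include
many invalid algorithms, whose invariant distribution is not $\Pi$.
For instance, take $d=3$ and consider
\begin{equation}
  \label{eq:jh}
  (1|3),\ (2|1,3),\ (3|1,2)
  \qquad \mbox{and} \qquad
  (2|1,3),\ (3|1,2),\ (1|3) \;.
\end{equation}
The first sweep is a block Gibbs sampler with blocks $\{1,2\}$ and
$\{3\}$.  The second is the out-of-order sampler of
\citet{jin:hobe:2021}.  They showed that it has the wrong invariant
distribution in general, and that the two chains nevertheless have the
same geometric convergence rate.  One may therefore analyze whichever
chain is more convenient.  This raises the question of exactly which
sweeps can stand in for one another in this way.

Several sufficient conditions are available.  The second sweep in
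\eqref{eq:jh} is a rotation (cyclic permutation) of the first, and
kernels $H_1H_2$ and $H_2H_1$ can be compared by the de-initializing
arguments of \citet{robe:rose:2001}, which \citet{hase:2026} has
extended to Wasserstein distances.  A draw that is never used can be
trimmed without affecting the rate
\citep{vandyk:park:2008,vandyk:jiao:2015}.  It is also a familiar fact
that visiting the blocks of a valid sampler in the opposite order
produces the adjoint kernel.  \citet{mak:hobe:2026} give exact
spectral relations between certain blocked and collapsed samplers.
For arbitrary changes of order, the solidarity theorems of
\citet{chle:latu:mias:2025}, \citet{mak:hobe:2026} and
\citet{kwon:jone:qin:2026} transfer the existence of a spectral gap
from one scan to another.  These theorems concern updates that
preserve $\Pi$, and they do not assert that the rates are equal.
Indeed, \citet{he:etal:2016} give examples in which the order matters
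a great deal.  We know of no earlier necessary and sufficient
condition for two sweeps to share a rate.

This note supplies such a condition.  We unroll a sweep into an
infinite directed graph, record certain small sets of draws called
cells, and delete the draws that can be integrated out.  What remains
is the \textit{core}.  Proposition~\ref{prop:suff} shows that sweeps
with matching cores have the same average distance to stationarity, up
to a time shift that does not depend on the target.  It contains the
equality of rates for \eqref{eq:jh}.  Our main result,
Proposition~\ref{prop:nec}, is the converse: two sweeps with primitive
cores have the same geometric rate for every target \textit{only if}
their cores match.  Primitivity means that each draw is an ancestor of
all sufficiently late draws.  Propositions~\ref{prop:pcg} and
\ref{prop:order} verify it for the samplers of practical interest, and
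the latter lists all pairs of reorderings of a block Gibbs sampler
that share a rate.  These are statements about all targets at once.  A
particular target may, of course, produce further coincidences.

\section{Main Results}
\label{sec:main}

Throughout, the $\X_i$ are standard Borel spaces, and a
\textit{target} is a distribution $\Pi$ with a strictly positive
density $\pi$ with respect to a product of $\sigma$-finite measures.
Versions of its conditional distributions are fixed once and for all.
The target is \textit{finite} if every $\X_i$ is a finite set and
every point has positive probability.  Write $K_S$ for the Markov
transition kernel of $\Gamma_S$.  We call $\Gamma_S$ \textit{regular}
if it is irreducible, aperiodic and positive Harris recurrent.  It
then converges in total variation, from any initial law, to its
invariant distribution $\Pi^S$ \citep[Theorem~13.3.3]{meyn:twee:2009}.

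As in \citet{jin:hobe:2021}, the \textit{geometric convergence rate}
$\rho_S$ is the infimum of those $\rho \in [0,1]$ for which
\[
\norm{K_S^n(x,\cdot) - \Pi^S(\cdot)} \le V(x) \rho^n
\quad \mbox{for all $x$ and all $n \ge 1$} \;,
\]
for some $[0,\infty]$-valued, $\Pi^S$-integrable function $V$.
Geometric ergodicity means that $\rho_S<1$.  Put $\beta_S(n) = \int
\norm{K_S^n(x,\cdot) - \Pi^S(\cdot)} \, \Pi^S(\df x)$.  Then
\begin{equation}
  \label{eq:rate}
  \rho_S = \limsup_{n \to \infty} \beta_S(n)^{1/n} \;.
\end{equation}
Integrating the bound gives ``$\ge$''.  For ``$\le$'', take $V(x) =
\sum_n \rho^{-n} \norm{K_S^n(x,\cdot) - \Pi^S(\cdot)}$ with $\rho$
larger than the limit superior.  For a finite target, $K_S$ is a
matrix with positive entries.  Hence $\Gamma_S$ is regular, and
$\rho_S$ is the largest modulus of an eigenvalue other than $1$.

We now describe the combinatorial structure of a sweep $S$ with $m$
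steps.  Repeat $S$ indefinitely in both directions, and number the
resulting \textit{draws} by $v \in \ZZ$, so that draws $1,\dots,m$
form one iteration.  Draw $v$ updates coordinate $\kappa(v)$ and takes
place at \textit{time} $t(v) = v/m$.  If it executes the step $(i|B)$,
then its set of \textit{parents}, $\pa(v)$, consists of the latest
earlier draw of each coordinate in $B$.  Write $\fa(v) = \pa(v) \cup
\{v\}$.  A \textit{cell} is a set $C$ of draws such that $v \in C
\subseteq \fa(v)$ for some $v$, necessarily $v = \max C$.  The members
of a cell have distinct coordinates, and their times differ by less
than $1$.  Two draws are \textit{adjacent} if they form a cell.

A draw $v$ is \textit{removable} if there is a set $N(v) \ni v$ such
that the cells containing $v$ are exactly the sets $C$ with $v \in C
\subseteq N(v)$.  For example, a draw with no children is removable.
If $v$ is removable, then so is every member of $v + m\ZZ$, and we may
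\textit{trim} the sweep by deleting the corresponding step and
dropping its output from the conditioning sets that used it.  The
result is again a sweep (possibly empty), and its cells are the old
cells that avoid $v + m\ZZ$.  Trimming until no removable draw is left
produces the \textit{core} of $S$.  A removable draw stays removable
when other draws are deleted, so the core does not depend on the order
of trimming.  Draws in the core keep their original times.

We say that the cores of $S$ and $T$ \textit{match}, and write $S \sim
T$, if there is a bijection $\psi$ from the draws of one core to those
of the other such that
\begin{itemize}
\item $\psi$ preserves coordinates;
\item a set $C$ is a cell if and only if $\psi(C)$ is a cell; and
\item $|t(\psi(v)) - \sigma t(v)|$ is bounded, for some $\sigma \in
  \{1,-1\}$.
\end{itemize}
This is an equivalence relation, under which a sweep is equivalent to
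its core.  Finally, a core is \textit{primitive} if there is an $L$
such that, within the core, $u$ is an ancestor of $v$ whenever $t(v) -
t(u) \ge L$.  The empty core is primitive.  None of these notions
involves the target.

\begin{remark}
  For a finite directed acyclic graph, the indicator function of the
  family of cells is the characteristic imset of
  \citet{hemm:lind:stud:2010}, which identifies the Markov equivalence
  class of the graph.  The factorization \eqref{eq:cells} below is the
  corresponding identity for densities.  Our trimming extends that of
  \citet{vandyk:park:2008}, since a removable draw may have children.
\end{remark}

The first result requires neither validity nor primitivity.

\begin{proposition}
  \label{prop:suff}
  Suppose that $S \sim T$.  There is an integer $c$, depending only on
  $S$ and $T$, such that, for every target under which both chains are
  regular,
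  \[
  \beta_S(n+c) \le \beta_T(n) \quad \mbox{and} \quad
  \beta_T(n+c) \le \beta_S(n) \quad \mbox{for all } n \ge 1 \;.
  \]
  In particular, $\rho_S = \rho_T$.
\end{proposition}

\begin{proof}
Let $\xi = (\xi_v)_{v \in \ZZ}$ be the values of the draws when
$\Gamma_S$ is run in stationarity, and let $X_n$ be the state at time
$n$.  For $r \ge 0$, let $b_S(r)$ be the supremum, over $s \in
\mathbb{R}$, of the total variation distance between the joint law of
$(\xi_v)_{t(v) \le s}$ and $(\xi_v)_{t(v) \ge s+r}$ and the product of
their laws.  Define $b^\circ_S(r)$ in the same way, using only draws
in the core.  Both functions are non-increasing.  Note that
$\beta_S(n)$ is the same distance for the pair $(X_0,X_n)$, and that
this distance cannot increase when Markov kernels are applied
separately to the two members of a pair.  As in \citet{davy:1973}, it
follows that, for $n \ge 1$,
\begin{equation}
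  \label{eq:sandwich}
  b_S(n+1) \le \beta_S(n) \le b_S(n-1) \;.
\end{equation}
The second inequality holds because $X_n$ consists of draws with times
in $(n-1,n]$.  For the first, put $j = \lceil s \rceil$.  By the
Markov property, the draws with $t \le j$ and those with $t > j+n$ are
generated by separate kernels from $X_j$ and $X_{j+n}$.

Next we express the law of $\xi$ in terms of cells.  For a finite set
$W$ of draws, let $P_W$ be the law obtained by making only the draws
in $W$, in order, with $v$ conditioned only on $\pa(v) \cap W$.  Let
$\pi_A$ be the marginal density of the coordinates in $A$, with
$\pi_\emptyset = 1$, and put $\phi_A = \prod_{B \subseteq A}
\pi_B^{(-1)^{|A \setminus B|}}$.  These functions are finite and
positive almost everywhere.  By M\"obius inversion, $\pi_{B \cup
\{i\}}/\pi_B$ is the product of $\phi_A$ over $i \in A \subseteq B
\cup \{i\}$.  Induction on the draws in $W$ now shows that $P_W$ has
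density
\begin{equation}
  \label{eq:cells}
  \prod_{\text{cells } C \subseteq W} \phi_{\kappa(C)}(x_C) \;.
\end{equation}

Suppose that $\{|t| \le n - c_0\} \subseteq W_n \subseteq \{|t| \le n
+ c_0\}$ for a fixed integer $c_0$.  Under $P_{W_n}$, the draws with
times in $(-n+c_0+1, n-c_0]$ follow the sweep exactly.  Moreover, as
$n$ varies, the state at time $-n+c_0+1$ has one of only finitely many
laws.  By regularity, the marginal of $P_{W_n}$ on any fixed finite
set of draws converges in total variation to that of $\xi$.

Let $R = v + m\ZZ$ be a class of removable draws.  A cell contains at
most one member of $R$.  For $u \in R \cap W$, the factors in
\eqref{eq:cells} that involve $u$ multiply to the conditional density,
under $\Pi$, of $x_u$ given the values on $(N(u) \cap W) \setminus
\{u\}$.  So the marginal of $P_W$ on $W \setminus R$ is $P_{W
\setminus R}$, and the members of $R \cap W$ are restored by
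independent draws from these conditionals.  Apply this at each of the
at most $m$ trimmings, and let $W = W_n$ increase to $\ZZ$.  There are
two conclusions.  First, the law of $\xi$ on the core is the limit of
the laws $P_{W_n \cap \text{core}}$.  Second, all of $\xi$ can be
generated from its values on the core and independent uniform
variables, one per trimmed draw, in such a way that $\xi_v$ uses only
inputs within time $m$ of $t(v)$.  Hence
\begin{equation}
  \label{eq:core}
  b_S(r+2m) \le b^\circ_S(r) \le b_S(r) \quad \mbox{for } r>0 \;.
\end{equation}

Now let $\psi$ be the matching, and let the integer $c_0$ bound
$|t(\psi(v)) - \sigma t(v)|$.  For $S$, take $W_n = \{|t| \le n\}$.
For $T$, take the union of $\psi(W_n \cap \text{core})$ and the
trimmed draws with $|t| \le n$.  By \eqref{eq:cells}, $\psi$ carries
the law $P_{W_n \cap \text{core}}$ to its counterpart for $T$.  In the
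limit, $\psi$ identifies the two stationary processes on the cores.
The definition of $b^\circ$ is symmetric in past and future, so
$b^\circ_S(r+2c_0) \le b^\circ_T(r)$ for either value of $\sigma$.
Combining this with \eqref{eq:sandwich} and \eqref{eq:core} gives
\[
\beta_S(n+2m+2c_0+2) \le b^\circ_S(n+2c_0+1) \le b_T(n+1) \le \beta_T(n) \;.
\]
The roles of $S$ and $T$ may be exchanged, and \eqref{eq:rate} gives
$\rho_S=\rho_T$.
\end{proof}

\begin{remark}
  If $T$ is a rotation of $S$, then the two stationary processes
  differ only by a shift of the index.  In that case
  \eqref{eq:sandwich} alone proves the proposition, and no density is
  needed.  This covers \eqref{eq:jh}.  On the other hand, matching
  sweeps need not have any step in common.  An example is
  \[
  (4|2,3),\ (1|4),\ (2|1),\ (3|1,2)
  \qquad \mbox{and} \qquad
  (1|2,3),\ (4|1),\ (2|4),\ (3|2,4) \;.
  \]
  Writing $i_n$ for the draw of coordinate $i$ in iteration $n$, a
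  matching is given by $i_n \mapsto i_{-n}$ for $i=1,4$ and $i_n
  \mapsto i_{-n-1}$ for $i=2,3$.
\end{remark}

We turn to the converse.  The rate is a single number for each target,
and the whole core must be recovered from these numbers.  We shall use
targets with three modes, for which the rate reveals how often the
chain crosses from one mode to another.  That frequency is a
generating function, and we find a coefficient of it that detects a
long piece of the core.  The general idea of recovering a structure
from counts of maps goes back to \citet{lova:1967}.

\begin{proposition}
  \label{prop:nec}
  Let $S$ and $T$ be sweeps with primitive cores.  The following are
  equivalent.
  \begin{enumerate}
  \item[(i)] $S \sim T$.
  \item[(ii)] $\rho_S = \rho_T$ for every target under which both
    chains are regular.
  \item[(iii)] $\rho_S = \rho_T$ for every finite target.
  \end{enumerate}
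\end{proposition}

\begin{proof}
In view of Proposition~\ref{prop:suff}, it remains to show that (iii)
implies (i).  A sweep with an empty core has rate $0$, by
\eqref{eq:sandwich} and \eqref{eq:core}, whereas Step~1 below gives
any nonempty primitive core a target with positive rate.  So we may
assume that neither core is empty.  By Proposition~\ref{prop:suff}, we
may then replace $S$ and $T$ by their cores.  Let them have $m$ and
$m'$ steps.  Primitivity implies that every draw has a parent, and
that the two adjacency graphs are connected.

\step{Step 1: The rate determines a crossing frequency.}
This step applies to each of the two sweeps.  Fix an integer $k \ge 1$
and a finite set of \textit{labels}, each assigned to a coordinate.
Put $F_* = \{*\}$ and $F_a = \{a\} \times \{1,\dots,k\}$ for $a=0,1$.
Let $\X_i$ consist of $F_0 \cup F_1 \cup F_*$ and the labels assigned
to $i$.  A value in $F_a$ has \textit{type} $a$, and labels have no
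type.  The second entry of a value of type $0$ or $1$ is its
\textit{mark}.

Let $w$ be a positive function on $\X_1 \times \dots \times \X_d$ that
is unchanged when types $0$ and $1$ are interchanged and marks are
kept.  If $z$ gives values to only some coordinates, then $w(z)$
denotes the sum of $w$ over the others.  Let $\nu_a$ be the uniform
distribution on $F_a^d$.  For $s,\varepsilon>0$, consider the finite
target
\[
\pi_\varepsilon \;\propto\; w + \varepsilon^{-1} \nu_0 +
(s\varepsilon)^{-1} \nu_1 + \varepsilon^{-2} \nu_* \;.
\]
Consider a step $(i|B)$.  If the entries of $x_B$ do not all have one
type, then the value $x_i$ is drawn with probability
$w(x_B,x_i)/w(x_B)$, and we call the draw \textit{free}.  If they all
have type $a$, then the new value is uniform on $F_a$ in the limit
$\varepsilon \to 0$, and we call the draw \textit{forced}.  In the
forced case, a given $x_i \notin F_a$ has probability
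\begin{equation}
  \label{eq:exit}
  \varepsilon s_a k^{|B|} w(x_B,x_i) + O(\varepsilon^2) \;,
  \qquad (s_0,s_1,s_*) = (1,s,0) \;.
\end{equation}
The transition matrix is analytic at $\varepsilon=0$, and we write it
as $K_0 + \varepsilon K_1 + O(\varepsilon^2)$.

The limiting dynamics have the following property.
\begin{enumerate}
\item[(A)] Fix a type $a$ and a draw $v$.  If every free draw after
  $v$ returns a value of type $a$, then all sufficiently late draws
  have one common type.  That type is $a$ if $v$ has type $a$.
\end{enumerate}
Indeed, a child of a draw of type $a$ is either free or forced to have
type $a$.  So, by primitivity, type $a$ takes over if it appears at
$v$ or later.  If it does not appear, then all draws after $v$ are
forced, and the type of $v+1$ passes to all of its descendants.

Thus $K_0$ has three closed classes, the states of pure type $0$, $1$
and $*$, and all other states are transient.  Within class $a$, every
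row of $K_0$ equals $\nu_a$ (marginalized to the coordinates that are
drawn).  Hence $1$ is a semisimple eigenvalue of multiplicity three,
and all other eigenvalues have modulus less than $1$.  The left
eigenvectors are the $\nu_a$, and the dual right eigenvectors are the
absorption probabilities $h_a$.  By first-order perturbation theory
for a semisimple eigenvalue \citep[Chapter~II, \S2.3]{kato:1995}, the
three perturbed eigenvalues are $1 + \varepsilon\lambda +
o(\varepsilon)$, where $\lambda$ runs through the eigenvalues of
\[
(\nu_a K_1 h_{a'})_{a,a' \in \{0,1,*\}} =
\begin{pmatrix} -r & q & p \\ sq & -sr & sp \\ 0&0&0 \end{pmatrix} \;,
\qquad r = p+q \;.
\]
The form of this matrix follows from \eqref{eq:exit}, the symmetry of
$w$, and the fact that $h_0+h_1+h_*=1$.  The numbers $p$ and $q$ do
not depend on $s$, and both are positive by (A).  Therefore the rate
is $1 - \varepsilon f(s) + o(\varepsilon)$, where
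\[
f(s) = \tfrac12 \Big[ (1+s)r - \sqrt{(1-s)^2r^2 + 4sq^2} \Big] > 0 \;.
\]
In particular, the rate lies in $(0,1)$ for small $\varepsilon$.  We
have $f(1) = p$ and $\lim_{s \to \infty} f(s) = p(1+q/r)$.  So $f$
determines $p$ and $q/(p+q)$, and hence $q$.  Consequently, (iii)
implies that
\begin{equation}
  \label{eq:q}
  q_S(w) = q_T(w) \quad \mbox{for every choice of $k$, labels and $w$.}
\end{equation}

\step{Step 2: Crossings.}
For either sweep, a \textit{crossing} is a sequence $y = (y_v)_{v \in
\ZZ}$, where $y_v$ is a type or a label assigned to $\kappa(v)$, with
three properties.  There is a first draw $v_0$ with $y_{v_0} \ne 0$,
and $0 < t(v_0) \le 1$.  If $v>v_0$ and all parents of $v$ have one
type, then $v$ has that type.  Finally, $y_v=1$ for all large $v$.
The \textit{free} draws of $y$ are $v_0$ and the later draws whose
parents do not all have one type.  There are finitely many.  Put
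\[
\gamma(y) = |\pa(v_0)| + \#\{\mbox{free } v : y_v \in \{0,1\}\} \;.
\]
Let $z$ be obtained from $y$ by giving independent uniform marks to
the entries $0$ and $1$.  Decompose $q = \nu_0 K_1 h_1$ according to
the first draw that is not of type $0$ and the path that follows it.
Using \eqref{eq:exit}, we get
\begin{equation}
  \label{eq:paths}
  q = \sum_{y} k^{\gamma(y)} \, \mathbb{E} \Bigg[ w(z_{\fa(v_0)})
    \prod_{\text{free } v > v_0} \frac{w(z_{\fa(v)})}{w(z_{\pa(v)})} \Bigg] \;.
\end{equation}
Here each sum over the mark of a free draw has been written as $k$
times an average.

Call a set $O$ of draws a \textit{tail} if it is bounded below,
contains all large draws, and contains every draw whose parents all
lie in $O$.  Any half-line $[n,\infty)$ is a tail.  For the sweep $S$,
let $\mu$ be the minimum over tails of $\#\{v \in O : \pa(v)
\not\subseteq O\}$, and let $\ell = \min_v |\pa(v)|$.  In any
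crossing, the draws of type $1$ form a tail, and those with a parent
outside this tail are free.  Hence
\begin{equation}
  \label{eq:min}
  \gamma(y) \ge \ell + \mu \quad \mbox{for every crossing $y$ of $S$.}
\end{equation}

We now choose the labels so that equality is attained.  Pick a draw
$v_0 \in \{1,\dots,m\}$ of $S$ with $\ell$ parents, and let $D$
consist of $v_0$ and its descendants.  By primitivity, $D$ contains
all large draws.  Take a tail $O$ that attains $\mu$, and translate it
by a large multiple of $m$.  Then $O \subseteq D \setminus \{v_0\}$,
and the finite set $U = D \setminus O$ contains an interval that is as
long as we please.  Introduce one label $\hat u$ for each $u \in U$,
assigned to the coordinate $\kappa(u)$, and define
\[
y^\circ_v = 0 \ \ (v \notin D) \;, \qquad
y^\circ_v = \hat v \ \ (v \in U) \;, \qquad
y^\circ_v = 1 \ \ (v \in O) \;.
\]
A draw outside $D$ has all of its parents outside $D$.  A draw in $D
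\setminus \{v_0\}$ has a parent in $D$, so its parents have a common
type only if they all lie in $O$, in which case it lies in $O$ too.
Thus $y^\circ$ is a crossing of $S$, and $\gamma(y^\circ) = \ell+\mu$.
Take $k$ large, and fix a marking $z^\circ$ of $y^\circ$ that gives
distinct marks to the finitely many draws outside $U$ that share a
cell with a member of $U$.

\step{Step 3: A power series.}
A \textit{symbol} is either a label or a \textit{blank}, which is a
pair $(i,j)$ consisting of a coordinate and a mark.  All sets of
symbols below contain at most one symbol per coordinate.  Given values
$z$ for some coordinates, let $[z]$ be the set of symbols obtained by
keeping the labels, replacing a value $(a,j)$ at coordinate $i$ by the
blank $(i,j)$, and dropping each $*$.

Introduce a variable $\delta$, and a separate variable $\alpha_\theta$
for every set $\theta$ of symbols that contains a label.  If $\theta$
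consists of blanks only, put $\alpha_\theta = \delta$ when
$|\theta|=1$, and $\alpha_\theta = 1$ otherwise.  Call $\delta$ and
the $\alpha_{\{\hat u\}}$ the \textit{small} variables.  Define the
monomials
\[
M(\zeta) = \prod_{\emptyset \ne \theta \subseteq \zeta} \alpha_\theta
\qquad \mbox{and} \qquad
G(\zeta,\eta) = \frac{M(\zeta \cup \eta)}{M(\zeta)} =
\prod_{\theta \subseteq \zeta \cup \eta, \ \theta \cap \eta \ne \emptyset}
\alpha_\theta \;,
\]
where $\eta$ is nonempty and shares no coordinate with $\zeta$.  Take
$w(z) = M([z])$ for $z \in \X_1 \times \dots \times \X_d$.  This is
allowed in Step~1 whenever the variables are positive.  If $z$ gives
values to only some coordinates, then
\begin{equation}
  \label{eq:marg}
  w(z) = M([z]) \Big( 1 + \sum_\eta 2^{n(\eta)} G([z],\eta) \Big) \;,
\end{equation}
where $\eta$ runs over the nonempty sets of symbols on the other
coordinates, and $n(\eta)$ is the number of blanks in $\eta$.

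Every $G(\zeta,\eta)$ is divisible by a small variable.  So the
entries of $K_0$ are rational functions that expand as power series in
the small variables, with coefficients that are polynomials in the
others.  When the small variables vanish, every free draw returns $*$,
and (A) shows that the transient block $H$ of $K_0$ is then nilpotent.
On the transient states, $h_1$ is $(I-H)^{-1}$ applied to the vector
of one-step probabilities of entering class $1$.  Hence $q$ is a
rational function, and $\sum_n H^n$ converges to $(I-H)^{-1}$ as a
formal power series.  It follows that the series for $q$ may be
computed by expanding \eqref{eq:paths} term by term, with finitely
many contributions to each monomial.  By \eqref{eq:q}, the rational
functions $q_S$ and $q_T$ agree on an open set, so their series are
identical.

Substitute \eqref{eq:marg} into \eqref{eq:paths} and expand the
denominators.  Each resulting \textit{term} is a real multiple of
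\begin{equation}
  \label{eq:term}
  \mon(z) \prod_{j=1}^J G(\zeta_j,\eta_j) \;, \qquad J \ge 0 \;,
\end{equation}
where $z$ is a marking of a crossing $y$, every label in a $\zeta_j$
occurs in $y$, and
\begin{equation}
  \label{eq:mon}
  \mon(z) = M([z_{\pa(v_0)}]) \prod_{\text{free } v}
  \frac{M([z_{\fa(v)}])}{M([z_{\pa(v)}])}
  = \delta^{\gamma(y)} \prod_C \alpha_{[z_C]} \;.
\end{equation}
The last product is over all cells $C$ on which $z$ has at least one
label and no $*$.  To verify the second equality, observe that the
ratio for $v$ is the product of $\alpha_{[z_C]}$ over the cells with
maximum $v$ and no $*$, and that a cell whose maximum is not free
carries no label.  Terms with $J=0$ have positive coefficients.  Terms
with $J>0$ may have either sign.

\step{Step 4: One coefficient detects $U$.}
Consider a term \eqref{eq:term}, for either sweep, whose monomial
equals the monomial $\mon(z^\circ)$ of $S$.  We claim that
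\begin{enumerate}
\item[(B)] no $\eta_j$ contains a label, and each label occurs exactly
  once in $y$.
\end{enumerate}
The exponent of $\alpha_{\{\hat u\}}$ in $\mon(z^\circ)$ is $1$.  In
\eqref{eq:term}, it is the number of occurrences of $\hat u$ in $y$
plus the number of $j$ with $\hat u \in \eta_j$.  So it suffices to
rule out $\hat u \in \eta_j$.  In that case $\hat u$ does not occur in
$y$, nor in any of the $\zeta$'s, nor in any other $\eta$.  The sets
$\theta \ni \hat u$ for which $\alpha_\theta$ divides \eqref{eq:term}
are then exactly those with $\hat u \in \theta \subseteq \zeta_j \cup
\eta_j$.  For $\mon(z^\circ)$, these sets are the $[z^\circ_C]$, where
$C$ runs over all cells of $S$ containing $u$, because $z^\circ$ has
no $*$.  By the choice of marks, different draws in these cells carry
different symbols.  So $\zeta_j \cup \eta_j = [z^\circ_N]$ for a cell
$N \ni u$, and the cells containing $u$ are exactly the sets $C$ with
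$u \in C \subseteq N$.  Thus $u$ is removable, which is impossible in
a core.  This proves (B).

Suppose that the term belongs to $S$.  By (B), each factor
$G(\zeta_j,\eta_j)$ is divisible by $\delta$.  Comparing powers of
$\delta$ gives $\gamma(y) + J \le \ell+\mu$, so $J=0$ by
\eqref{eq:min}.  All contributions to the coefficient of
$\mon(z^\circ)$ in $q_S$ are therefore positive, and $z^\circ$ itself
provides one.  Hence this coefficient is nonzero.

It follows that $T$ also has a term with monomial $\mon(z^\circ)$.
For $u \in U$, let $\psi(u)$ be the unique draw of $T$ that carries
$\hat u$ in this term.  Then $\psi$ is injective and preserves
coordinates.  Let $C \subseteq U$ be nonempty with distinct
coordinates, and put $\theta = \{\hat u : u \in C\}$.  By (B),
$\alpha_\theta$ divides none of the $G(\zeta_j,\eta_j)$.  By
\eqref{eq:mon}, it divides $\mon(z)$ if and only if $\psi(C)$ is a
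cell of $T$, and it divides $\mon(z^\circ)$ if and only if $C$ is a
cell of $S$.  A set with a repeated coordinate is never a cell.  So
$\psi$ is an \textit{embedding} of $U$ in $T$, meaning a
coordinate-preserving injection under which a set is a cell exactly
when its image is.

\step{Step 5: From embeddings to a matching.}
Since $U$ can contain arbitrarily long intervals, periodicity gives an
embedding $\psi_n$ of $[-n,n]$ in $T$ for every $n$.  We may assume
that $\psi_n(0) \in \{1,\dots,m'\}$.  Any fixed $v$ is joined to $0$
by a path in $S$, and adjacent draws of $T$ differ by less than $m'$,
so $\psi_n(v)$ is bounded in $n$.  A diagonal argument yields an
embedding $\psi$ of all of $S$ in $T$.  By symmetry, there is also an
embedding $\psi'$ of $T$ in $S$.

We show that $\chi = \psi \circ \psi'$ is onto, so that $\psi$ is
onto.  Choose an integer $r_0$ such that every draw of $T$ is within
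graph distance $r_0-1$ of every residue class modulo $m'$.  Let $R$ be
a residue class whose balls of radius $r_0$ have the largest size.
For $v \in R$, the map $\chi$ injects the ball of radius $r_0$ about
$v$ into the one about $\chi(v)$, and hence fills it.  Any draw $u$ is
within distance $r_0-1$ of some $v \in R$, so all neighbors of
$\chi(u)$ lie in the image of $\chi$.  By connectedness, $\chi$ is
onto.

Consecutive draws are at bounded graph distance, so $\psi$ and
$\psi^{-1}$ are Lipschitz maps of $\ZZ$, say with constant $A$.
\citet{benj:sham:2015} showed that such a bijection is at bounded
distance from $v \mapsto \sigma v$, for a sign $\sigma$.  We include a
short argument.  Choose $\sigma$ so that $\tilde\psi = \sigma\psi$
tends to $+\infty$ at $+\infty$.  If $u>v$ and $\tilde\psi(u) <
\tilde\psi(v)$, then $|\tilde\psi(u') - \tilde\psi(v)| \le A$ for some
$u' \ge u$, so $u-v \le A^2$.  Thus $\{u : \tilde\psi(u) \le
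\tilde\psi(v)\}$ and $\{u : u \le v\}$ differ in at most $2A^2$
points.  Comparing these sets for $v$ and for $0$ gives
\begin{equation}
  \label{eq:disp}
  |\psi(v) - \psi(0) - \sigma v| \le 4A^2 \;.
\end{equation}

It remains to prove that $m=m'$.  Repeat the list $S$ a total of $m'$
times, and the list $T$ a total of $m$ times.  The resulting sweeps
both have $mm'$ steps, their draws and cells are unchanged, and by
\eqref{eq:disp} they are matched by $\psi$.  So
Proposition~\ref{prop:suff} gives $\rho_S^{m'} = \rho_T^{m}$ for every
finite target.  By Step~1 and (iii), there is a finite target with
$\rho_S = \rho_T \in (0,1)$.  Hence $m=m'$, and \eqref{eq:disp} shows
that $S \sim T$.
\end{proof}

\begin{remark}
  For primitive cores, condition (i) can be decided in finitely many
  steps.  The cores must have the same length $m$, and we may assume
  that $0 \le \psi(0) < m$.  By \eqref{eq:disp}, the offsets $\psi(v)
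  - \sigma v$ then lie in a computable finite set.  The constraints on
  them are local and periodic, so the existence of $\psi$ amounts to
  the existence of a cycle in a finite directed graph.
\end{remark}

\begin{remark}
  Proposition~\ref{prop:nec} fails without primitivity.  Let $T =
  (2|1),(3|2),(1|3)$, and let $S$ be the list $(1|3),(3|2),(2|1)$
  written twice.  The only parent of $v$ is $v-1$ in $T$, and $v-2$ in
  $S$.  So the core of $T$ is one infinite path and that of $S$ is
  two, and they do not match.  But the even and odd draws of $S$ form
  two independent copies of the process of $T$, each making three
  draws per iteration.  By \eqref{eq:rate} and \eqref{eq:sandwich},
  $\rho_S=\rho_T$ for every finite target.  We do not classify the
  coincidences among non-primitive cores.
\end{remark}

We finish with two classes of sweeps to which
Proposition~\ref{prop:nec} applies.  For the first, let
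$A_1,\dots,A_g$ be nonempty sets, possibly overlapping, whose union is
$\{1,\dots,d\}$.  The corresponding \textit{Gibbs cycle} draws each
$x_{A_j}$ in turn from its full conditional distribution, one
coordinate at a time.  The partially collapsed samplers of
\citet{vandyk:park:2008} are obtained from Gibbs cycles by
successively deleting draws that have no children, and this does not
change the core.

\begin{proposition}
  \label{prop:pcg}
  Every Gibbs cycle has a primitive core.  Consequently, two Gibbs
  cycles, or partially collapsed samplers derived from them, have the
  same rate for every finite target if and only if their cores match.
\end{proposition}

\begin{proof}
Assume that the core is nonempty.  For $s \in \ZZ$, let $\Sigma_s$ be
the set of draws whose values are current after the $s$th block
update.  A draw made during that update has as its parents the earlier
members of $\Sigma_s$, and each draw belongs to $\Sigma_s$ for a
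finite interval of values of $s$.  It follows that the cells are the
nonempty subsets of the $\Sigma_s$.

List the distinct maximal cells of the core as $C_j = \Sigma_{s_j}
\cap \text{core}$, $j \in \ZZ$, with $s_j$ increasing.  Each draw of
the core lies in $C_j$ for an interval of values of $j$.  This
interval has at least two members, since otherwise the draw would be
removable.  Call its first member the rank of the draw.  Every integer
$j$ is a rank, because $C_j \not\subseteq C_{j-1}$.  If $u$ has rank
$j$ and $v$ has rank $j+1$, then both lie in $C_{j+1}$, and $u<v$
because $v$ was made after update $s_j$.  So $u$ is a parent of $v$.
Each draw is therefore an ancestor of all draws of higher rank.  Since
a draw stays current for at most one iteration, $t(v)-t(u) \ge 2$
implies that $v$ has higher rank than $u$.
\end{proof}

For the second class, partition $\{1,\dots,d\}$ into $g \ge 2$ blocks,
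and order each block.  Write $i \prec j$ if $i$ comes before $j$ in
the same block.  The block Gibbs sampler has $d$ steps, and the step
for $i$ conditions on every other coordinate except those $j$ with $i
\prec j$.  A \textit{reordering} is any of the $d!$ permutations of
these steps.  It is a \textit{block scan} if the steps of each block
are consecutive and in their given order.  The sweeps in \eqref{eq:jh}
are reorderings with $d=3$ and $g=2$.

\begin{proposition}
  \label{prop:order}
  Two reorderings have the same rate for every finite target
  (equivalently, for every target under which both are regular) if and
  only if
  \begin{enumerate}
  \item[(i)] one is a rotation of the other, or
  \item[(ii)] they are rotations of two block scans that visit the
    blocks in opposite orders.
  \end{enumerate}
  In particular, the number of reorderings that always share the rate
  of a given block scan is $d$ if $g=2$, and $2d$ if $g \ge 3$.
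\end{proposition}

\begin{proof}
In any reordering, the draws of two coordinates $i$ and $j$ alternate.
If $i$ and $j$ are in different blocks, these draws form a directed
path with no further adjacencies.  If $i \prec j$, then a draw $v$ of
$i$ is adjacent to exactly one draw of $j$, namely the first one after
$v$.  Since $g \ge 2$, every draw has two neighbors with the same
coordinate, and so is not removable.  The directed paths show that a
draw is an ancestor of all later draws in other blocks, and through
these, of all sufficiently late draws in its own block.  Thus each
reordering is its own core and is primitive.  By
Proposition~\ref{prop:nec}, we need only decide when $S \sim T$.

In case (i), a translation is a matching.  For case (ii), note that
the cells of a block scan are the nonempty sets of draws contained in
$g$ consecutive block updates.  So reversing the sequence of block
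updates, while preserving coordinates, is a matching.

Conversely, let $\psi$ be a matching with sign $\sigma$.  If $i$ and
$j$ are in different blocks, then $\psi$ is an isomorphism between the
paths formed by their draws.  It is therefore increasing on these
draws if $\sigma=1$, and decreasing if $\sigma=-1$.  If $i \prec j$,
$v$ is a draw of $i$, and $v'$ is the first draw of $j$ after $v$,
then $\psi(v')$ is the first draw of $j$ after $\psi(v)$.

When $\sigma=1$, these two facts show that $\psi$ is increasing on the
draws of any two coordinates.  So $\psi$ is a translation, and (i)
holds.

Now let $\sigma=-1$, with $v$ and $v'$ as above.  A draw $u$ from
another block with $v<u<v'$ would give $\psi(v') < \psi(u) < \psi(v)$,
contradicting $\psi(v)<\psi(v')$.  So no other block intervenes
between $v$ and $v'$.  Taking $i$ to be first in its block shows that
the steps of that block form a cyclically consecutive run.  If $j
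\prec j'$ but $j'$ came before $j$ in this run, then another block
would intervene between a draw of $j$ and the next draw of $j'$.  So
the run is in the given order, and $S$ is a rotation of a block scan.
By symmetry, so is $T$.  Since $\psi$ is decreasing across blocks,
their cyclic orders are opposite, and (ii) holds.

Finally, a block scan has $d$ rotations, and reversing the order of
its blocks gives one of them only when $g=2$.
\end{proof}

\end{document}
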